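# Bounds on the number of kernels that force convexity in reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Volle and Hiriart-Urruty proved that, on a reflexive space, $f+h$ is essentially strictly convex when $h$ is weakly lower-semicontinuous and its proximal mapping for the cofinite convex kernel $f$ is everywhere single-valued. The recent nonconvex Tchebychev sets show that norm lower-semicontinuity is not enough. We measure this failure by the number of kernels needed to restore the conclusion. Two kernels $f$ and $f+k$ suffice on every reflexive space, with $k$ depending only on the space. On a Hilbert space, some finite family of quadratic kernels suffices if and only if the space is separable, and then two do. In Hilbert dimension at least the continuum, we construct a common nonconvex Tchebychev set for any countable family of equivalent Hilbert norms. Finally, two equivalent Hilbert norms and their quadratic mean share such a set exactly when they are proportional on an infinite dimensional subspace.

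**Keywords:** Adequate function, essentially strictly convex function, proximal set-valued mapping, Tchebychev set, nonseparable Hilbert space.

## 1. Setting and background of the problem

Let $X$ be a real reflexive Banach space and $\Gamma(X)$ the set of proper convex lower-semicontinuous (lsc) functions on $X$. Semicontinuity refers to the norm unless otherwise stated. For a proper $J:X\to\mathbb R\cup\{+\infty\}$ and $x^*\in X^*$, let $MJ(x^*)$ be the set of minimizers of the tilted function $J-\langle x^*,\cdot\rangle$. If $J$ has a continuous affine minorant, then
$$MJ(x^*)=\{x\in\partial J^*(x^*):J(x)=J^{**}(x)\},\qquad \partial J^*=MJ^{**}.\tag{1}$$
Following [VH], $J$ is *adequate* if $\operatorname{dom}MJ=\operatorname{dom}\partial J^*$, this set is nonempty and open, and $MJ$ is single-valued on it. For $x^*$ in this set, $J^*$ is bounded above near $x^*$, so there are $c>0$ and $r\in\mathbb R$ with
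$$J-\langle x^*,\cdot\rangle\ \ge\ J^{**}-\langle x^*,\cdot\rangle\ \ge\ c\|\cdot\|-r.\tag{2}$$
A function $J\in\Gamma(X)$ is *essentially strictly convex* [BBC] if it is strictly convex on convex subsets of $\operatorname{dom}\partial J$ and $MJ$ is locally bounded on its domain.

**Theorem A** ([VH, Theorem 1]). *A proper weakly lsc function on $X$ is adequate if and only if it is essentially strictly convex.*

A *kernel* is a function $f\in\Gamma(X)$ with $\operatorname{dom}f^*=X^*$. The letter $h$ always denotes an lsc function that has a continuous affine minorant and satisfies $\operatorname{dom}f\cap\operatorname{dom}h\ne\emptyset$. It is *$f$-Tchebychev* if $\operatorname{Prox}^f_h(x^*):=M(f+h)(x^*)$ is a singleton for every $x^*$, which amounts to $f+h$ being adequate.

A *quadratic kernel* is the square $q$ of an equivalent Hilbert norm. A closed set $S$ is $q$-Tchebychev if its indicator $i_S$ is, that is, if every point has a unique nearest point in $S$ for that norm.

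By Theorem A, $f+h$ is convex when $h$ is weakly lsc and $f$-Tchebychev. This is [VH, Theorem 2], which extends Klee's theorem [Kl]. The word "weakly" cannot simply be deleted, as Bardamov and Skvortsov have shown.

**Theorem B** ([BS, Corollary 5.1, Proposition 2.1 and Section 4]).

*(a) Every infinite dimensional Hilbert space contains a closed nonconvex Tchebychev set.*

*(b) There is a bounded continuous function $F_0$ on the unit sphere of $\ell^2$ each of whose tilts has exactly one minimizer on that sphere.*

The substitutes we know of are topological. They require continuity of the metric projection [As], strong minima [VZ], or again weak lower-semicontinuity or compact sublevel sets [CHP, RS]; see [BV] for a survey of the case of sets. We keep only existence and uniqueness of minimizers, but allow several kernels.

**Definition.** A family of kernels *forces convexity* if, whenever $h$ is $f$-Tchebychev for every $f$ in the family, at least one of the functions $f+h$ is convex.

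Sections 2 and 3 give the upper bound of two kernels. Sections 4 and 5 give the lower bounds for quadratic kernels. We shall use a standard variational principle and an elementary fact.

**Theorem C** (see [VZ, Proposition 1]). *Let $\psi\in\Gamma(X)$. For a dense set of $y^*\in\operatorname{int}\operatorname{dom}\psi^*$, the function $\psi-\langle y^*,\cdot\rangle$ has a strong minimizer, that is, one to which every minimizing sequence converges in norm.*

**Proposition 1.** *Let $J$ be proper and lsc, with a continuous affine minorant. If $J=J^{**}$ on $\operatorname{dom}\partial J^{**}$, then $J=J^{**}$.*

PROOF. Let $x\in\operatorname{dom}J^{**}$ and let $x_n$ minimize $J^{**}+n\|\cdot-x\|^2$. Then $x_n\in\operatorname{dom}\partial J^{**}$, $J^{**}(x_n)\le J^{**}(x)$ and $x_n\to x$. Hence $J(x)\le\liminf J(x_n)\le J^{**}(x)$. □

## 2. Adequate functions without weak lower-semicontinuity

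In Propositions 2 and 3, $J$ is lsc and adequate, and $\varphi=J^{**}$.

**Proposition 2.** *Let $z\in\operatorname{dom}\partial\varphi$. Suppose that some continuous linear $\pi:X\to\mathbb R^d$ satisfies*
$$\pi u_n\to\pi z\ \text{ and }\ \limsup\varphi(u_n)\le\varphi(z)\quad\Longrightarrow\quad\|u_n-z\|\to0.\tag{3}$$
*Then $J(z)=\varphi(z)$.*

PROOF. The epigraph of $\varphi$ is the closed convex hull of that of $J$. Apply Carathéodory's theorem to the points $(\pi x,J(x))\in\mathbb R^{d+1}$. It gives convex combinations $u_n=\sum_{i=1}^{d+2}\alpha_i^nx_i^n$ of points of $\operatorname{dom}J$ with
$$\pi u_n\to\pi z,\qquad\limsup_n\sum_i\alpha_i^nJ(x_i^n)\le\varphi(z).$$
By (3), $u_n\to z$. Fix $x^*\in\partial\varphi(z)$ and put
$$G=J-\langle x^*,\cdot\rangle+J^*(x^*),\qquad g=\varphi-\langle x^*,\cdot\rangle+J^*(x^*).\tag{4}$$
Then $G\ge g\ge0$, $g(z)=0$, and $\sum_i\alpha_i^nG(x_i^n)\to0$.

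Pass to a subsequence along which $\alpha_i^n\to\alpha_i$. If $\alpha_i=0$, then (2) gives $\alpha_i^nx_i^n\to0$. If $\alpha_i>0$, then $G(x_i^n)\to0$, and by (2) we may assume $x_i^n\rightharpoonup x_i$, with $g(x_i)=0$. Thus $z=\sum_{\alpha_i>0}\alpha_ix_i$.

Fix $i$ with $\alpha_i>0$ and let $v_n=z+\alpha_i(x_i^n-x_i)$. Then $v_n\rightharpoonup z$, and convexity gives $g(v_n)\le\alpha_iG(x_i^n)\to0$. By (3), $x_i^n\to x_i$ in norm. Since $G$ is lsc, $x_i\in MJ(x^*)$. This set is a singleton, so all these $x_i$ equal $z$, and (1) applies. □

The norm of $c_0(I)$ depends locally, away from the origin, on finitely many coordinates. This supplies many points that satisfy (3).

**Proposition 3.** *Let $T:X\to c_0(I)$ be a continuous linear injection and let $x\in\operatorname{dom}\varphi$. There is a sequence $x_n\rightharpoonup x$ with $\|T(x_n-x)\|_\infty\to0$ and $\limsup J(x_n)\le\varphi(x)$.*

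PROOF. After tilting $J$, we may assume that (2) holds with $x^*=0$. For $\varepsilon>0$ put
$$p(u)=\varepsilon^{-1}\big(\|T(u-x)\|_\infty-\varepsilon\big)^+.$$
By Theorem C there is $y^*$, with $\|y^*\|\le\min(\varepsilon,c/2)$, such that $\varphi+p-\langle y^*,\cdot\rangle$ has a strong minimizer $z$. Since $p$ is convex and continuous, $z\in\operatorname{dom}\partial\varphi$.

The set $I_0=\{i:|(T(z-x))_i|>\varepsilon/2\}$ is finite. We claim that (3) holds for
$$\pi u=\big(\langle y^*,u\rangle,((Tu)_i)_{i\in I_0}\big).$$
Otherwise, some sequence satisfying the premises of (3) has $\|u_n-z\|\ge\delta>0$, where we may take $\delta\|T\|\le\varepsilon/2$. Let $v_n\in[z,u_n]$ be at distance $\delta$ from $z$. Then $\pi v_n\to\pi z$ and $\limsup\varphi(v_n)\le\varphi(z)$. Also $|(T(v_n-x))_i|\le\varepsilon$ for $i\notin I_0$, so $p(v_n)\to p(z)$. Hence $(v_n)$ is a minimizing sequence that stays away from $z$, a contradiction.

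Proposition 2 now gives $J(z)=\varphi(z)$. Comparing $z$ with $x$, we get
$$\tfrac c2\|z\|-r+p(z)\ \le\ J(z)-\langle y^*,z\rangle+p(z)\ \le\ \varphi(x)-\langle y^*,x\rangle.$$
As $\varepsilon\to0$, both $\|z\|$ and $p(z)$ stay bounded. Therefore $Tz\to Tx$ and $\limsup J(z)\le\varphi(x)$. Reflexivity and the injectivity of $T$ give $z\rightharpoonup x$. □

**Definition.** A continuous strictly convex $k:X\to\mathbb R$ is a *test function* if, for some continuous linear injection $T:X\to c_0(I)$, one has $k(x_n)\to k(x)$ whenever $x_n\rightharpoonup x$ and $\|T(x_n-x)\|_\infty\to0$.

Every reflexive space has a test function. Indeed, an injection $T$ exists [Li], the space $c_0(I)$ has an equivalent strictly convex norm $|\cdot|$ [Da], and $k=|T\cdot|^2$ will do. Two further examples will be used:

- On a separable Hilbert space, take $k(x)=\langle Kx,x\rangle$ with $K$ self-adjoint, compact, positive and injective.
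- On any $\ell^2(I)$, take $k(x)=\sum_ix_i^4$, with $T$ the inclusion. Here one uses $\|u\|_4^4\le\|u\|_\infty^2\|u\|_2^2$.

**Theorem 1.** *Let $k$ be a test function on the reflexive space $X$. A proper lsc function $J$ is essentially strictly convex if and only if it is adequate and*
$$\operatorname{dom}M(J+k)=\operatorname{dom}\partial(J+k)^*.\tag{5}$$

PROOF. (NECESSITY) Theorem A shows that $J$ is adequate, and (5) holds because $J+k\in\Gamma(X)$.

(SUFFICIENCY) Let $\varphi=J^{**}$. The function $\varphi+k$ belongs to $\Gamma(X)$ and minorizes $J+k$. By Proposition 3, it majorizes every weakly lsc minorant of $J+k$. Hence $(J+k)^{**}=\varphi+k$.

Let $x\in\operatorname{dom}\partial\varphi$ and choose $z^*\in\partial(\varphi+k)(x)$. Strict convexity gives $\partial(J+k)^*(z^*)=\{x\}$. By (5) and (1), $J(x)=\varphi(x)$. Proposition 1 yields $J=\varphi$, so $J$ is weakly lsc and Theorem A applies. □

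## 3. Generalized proximal mappings for two kernels

**Theorem 2.** *Let $X$ be reflexive, $f$ a kernel, $k$ a test function, and $h$ as in Section 1. The following are equivalent:*

*(i) $h$ is both $f$-Tchebychev and $(f+k)$-Tchebychev;*

*(ii) $h$ is $f$-Tchebychev and $\operatorname{Prox}_h^{f+k}$ has nonempty values;*

*(iii) $f+h$ is essentially strictly convex.*

PROOF. Clearly (i) implies (ii), and (ii) implies (iii) by Theorem 1. Under (iii), $h$ is $f$-Tchebychev by Theorem A. Moreover $f+k+h\in\Gamma(X)$ is cofinite and strictly convex, so each of its tilts has exactly one minimizer. □

**Corollary 1.** *Let $S$ be a nonempty closed subset of a Hilbert space $H$.*

*(a) Suppose $H$ is separable and $K$ is self-adjoint, compact, positive and injective. Then $S$ is convex if and only if it is Tchebychev for both $\|x\|^2$ and $\|x\|^2+\langle Kx,x\rangle$.*

*(b) Suppose $H=\ell^2(I)$, with $I$ arbitrary. Then $S$ is convex if and only if $i_S$ is Tchebychev for both $\sum_ix_i^2$ and $\sum_i(x_i^2+x_i^4)$.*

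**Remark 1.** Large natural families may fail to force convexity, even in separable spaces. Let $1<p<\infty$ and let $g_1,g_2,\dots\in L^p(0,1)$ be independent standard Gaussian variables. The map $Ua=\sum a_ng_n$ embeds $\ell^2$ isomorphically into $L^p(0,1)$. With $F_0$ from Theorem B, put $h(Ua)=F_0(a)$ for $\|a\|_2=1$, and $h=+\infty$ elsewhere.

All elements of the nonconvex set $\operatorname{dom}h$ have the same law. Hence $h$ is $f$-Tchebychev for *every* rearrangement-invariant kernel $f$ that is finite at $g_1$. By contrast, two permutation-invariant kernels suffice on $\ell^2(I)$.

## 4. A nonconvex set that is Tchebychev for countably many norms

We now show that the quartic kernel of Corollary 1(b) cannot in general be replaced by quadratic ones, even by infinitely many. Let $\mathfrak c$ be the cardinality of $\mathbb R$.

**Theorem 3.** *Let $H$ have Hilbert dimension at least $\mathfrak c$. For every countable family of quadratic kernels $q_1,q_2,\dots$ on $H$, there is a closed nonconvex set that is $q_j$-Tchebychev for all $j$.*

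The proof does not use Theorem B. We first find, for each kernel, many directions in which it is strictly the smallest after normalization. We then build a convex function that has, at every point, a flat ray in one such direction for each kernel.

Take $q_1=\|\cdot\|^2$. Let $\kappa\le\dim H$ be a cardinal of uncountable cofinality. Here $\kappa=\mathfrak c$, which is allowed by König's theorem; Section 5 will use $\kappa=\aleph_1$.

By transfinite recursion, choose unit vectors $(e_\xi)_{\xi<\kappa}$ that are mutually orthogonal for every $q_j$. This is possible because each step imposes fewer than $\kappa$ continuous linear conditions. The points $t(\xi)=(q_j(e_\xi))_j$ lie in a compact metrizable product of intervals of $(0,\infty)$.

Fix a countable base of this product. Discard $\xi$ if $t(\xi)$ lies in a basic set that contains $t(\eta)$ for fewer than $\kappa$ indices $\eta$. Fewer than $\kappa$ indices are discarded. Let $Z$ be the closure of the set of remaining points. Every nonempty relatively open subset of $Z$ contains $t(\xi)$ for $\kappa$ remaining indices. A second recursion therefore gives $\kappa$ pairwise disjoint countable sets $D$ of remaining indices, each with $t(D)$ dense in $Z$. We call these sets *blocks*.

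If $t_i/t_j$ is constant on $Z$, then $q_i$ and $q_j$ are proportional on the closed span of the remaining $e_\xi$, where our set will lie. We keep one kernel from each proportionality class, including $q_1$, and renumber them by an initial segment $\Lambda$ of $\{1,2,\dots\}$. From now on, $t(\xi)$ and $Z$ refer to this shortened list.

Write $\mathbf q(u)=(q_j(u))_{j\in\Lambda}$ and let $\pi_n$ be the projection onto the first $n$ coordinates. Let $C_n\subset\mathbb R^n$ be the convex cone generated by $\pi_nZ$. It is closed, since $Z$ is compact and $t_1=1$ on $Z$.

**Proposition 4.** *Let $n\in\Lambda$ and $v\in\operatorname{ri}C_n$. There is a compact set $V\subset\mathbb R^\Lambda$ such that:*

*(i) $\pi_nV=\{v\}$, and $\pi_mV\subset\operatorname{ri}C_m$ for all $m\ge n$ in $\Lambda$;*

*(ii) every block supports a nonzero vector $u$ with $\mathbf q(u)\in V$.*

PROOF. For $m\ge n$ in $\Lambda$, choose $v^m\in\operatorname{ri}C_m$ with $\pi_nv^m=v$ [Ro, Theorem 6.6]. Choose also weights $\theta_m>0$ with sum $1$.

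Let $D$ be a block. The convex cone generated by $\pi_mt(D)$ is dense in $C_m$, so it contains $\operatorname{ri}C_m$ [Ro, Theorem 6.3]. Thus $v^m=\sum_{\xi\in D}a^m_\xi\,\pi_mt(\xi)$ is a finite nonnegative combination, and $\sum_\xi a_\xi^m=v_1>0$. Put
$$u_D=\sum_{\xi\in D}\Big(\sum_m\theta_ma_\xi^m\Big)^{1/2}e_\xi.$$
Then $\pi_n\mathbf q(u_D)=v$. For $m\ge n$, the point $\pi_m\mathbf q(u_D)$ lies in $\theta_mv^m+C_m$. This closed set is contained in $\operatorname{ri}C_m$ and does not depend on $D$. Take for $V$ the closure of the set of all $\mathbf q(u_D)$. It is compact because $\|u_D\|^2=v_1$. □

**Proposition 5.** *Let $\kappa=\mathfrak c$. There are numbers $\mu_j>0$ with $\mu_1=1$, disjoint sets $I_j$ of cardinality $\mathfrak c$ $(j\in\Lambda)$, and vectors $u_\gamma$ indexed by $I=\bigcup_jI_j$ and mutually orthogonal for all the kernels, such that*
$$q_j(u_\gamma)=\mu_j\ \text{ if }\gamma\in I_j,\qquad q_j(u_\gamma)>\mu_j\ \text{ if }\gamma\notin I_j.\tag{6}$$

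PROOF. We construct numbers $\mu_n$ and sets $V_n$, each given by Proposition 4 at level $n$. After step $n$ we require that, for $i,j\le n$ and $t\in V_j$,
$$t_j=\mu_j,\qquad t_i>\mu_i\ \text{ if }i\ne j.\tag{7}$$
Start with $v=\mu_1=1$.

At step $n\ge2$, minimize $t_n$ over the compact set $V_1\cup\dots\cup V_{n-1}$. Say the minimum is attained at $s\in V_j$. Then $\pi_ns\in\operatorname{ri}C_n$. The $j$-th and $n$-th coordinates are linearly independent on the span of $C_n$, since proportional kernels have been removed. A small displacement of $\pi_ns$ therefore gives $v\in\operatorname{ri}C_n$ with
$$v_n<s_n,\qquad v_j>s_j=\mu_j,\qquad v_i>\mu_i\quad(i<n,\ i\ne j).$$
Put $\mu_n=v_n$ and let $V_n$ be the set associated with $v$. Then (7) holds up to $n$.

Finally, allot $\mathfrak c$ blocks to each $j$, using no block twice. In each block allotted to $j$, choose a vector $u$ with $\mathbf q(u)\in V_j$. □

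The next function is adapted from [BS, Section 3]. The idea of coding the squared negative part of a vector by an unused coordinate is theirs, as is the identity behind (8). The change we need is to assign one such coordinate *in each* $I_j$.

Let $W=\{w\in\ell^1(I):w\ge0,\ \sum_\gamma w_\gamma\le1\}$, a set of cardinality $\mathfrak c$. Partition each $I_j$ into uncountable pieces indexed by $W$. In the piece indexed by $w$, choose $\sigma_j(w)$ outside the countable support of $w$, and set $c_{\sigma_j(w)}=w$. For every other $\gamma\in I$, let $c_\gamma$ be a vector with four coordinates equal to $1/2$ and the rest zero; it does not belong to $W$. Thus, for $\gamma\in I_j$ and $w\in W$,
$$c_\gamma=w\iff\gamma=\sigma_j(w).$$
For $w\in W$ and $p\ge0$ with $\|p\|_2\le1$, put
$$\Phi(p,w)=\sum_\gamma p_\gamma^2\|w-c_\gamma\|_2^2+4\|w\|_2^2+2\sum_\gamma w_\gamma.$$
On the closed unit ball $B$ of $\ell^2(I)$, define $w(y)=((y_\gamma^-)^2)_\gamma$ and $F(y)=\Phi(y^+,w(y))$.

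**Proposition 6.** *The function $F$ is convex and $0\le F\le6$. Moreover:*

*(i) If $\|y\|_2<1$ and $\gamma=\sigma_j(w(y))$, then increasing $y_\gamma$ within $B$ leaves $F$ unchanged, and the two-sided partial derivative $\partial F/\partial y_\gamma$ vanishes at $y$.*

*(ii) If $F$ is affine on $[y,y']$, then $w(y)=w(y')$, $F(y)=F(y')$, and $y_\gamma=y'_\gamma$ whenever $c_\gamma\ne w(y)$.*

PROOF. The bounds follow from $\|w-c_\gamma\|_2^2\le2$ and $\|w\|_2^2\le\sum_\gamma w_\gamma$.

Along a segment of its domain with direction $(a,b)$, the function $\Phi$ is a polynomial. Its second derivative is
$$2\sum_\gamma\|a_\gamma(w-c_\gamma)+2p_\gamma b\|_2^2+(8-6\|p\|_2^2)\|b\|_2^2.\tag{8}$$
So $\Phi$ is convex. It is nondecreasing in $p$. It is also nondecreasing in $w$, because its derivative in a direction $(0,b)$ with $b\ge0$ is at least
$$2\sum_\gamma b_\gamma-2\sum_\gamma p_\gamma^2\langle c_\gamma,b\rangle\ge0.$$
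Since $y^+$ and $w(y)$ are coordinatewise convex, $F$ is convex.

If $F$ is affine on $[y,y']$, the same inequalities force $\Phi$ to be affine between $(y^+,w(y))$ and $(y'^+,w(y'))$. Then (8) vanishes. Hence $b=0$ and $a_\gamma(w-c_\gamma)=0$ for all $\gamma$, which gives (ii).

In (i) we have $y_\gamma\ge0$ and $c_\gamma=w(y)$. So $F$ does not depend on this coordinate as long as it stays nonnegative. If it moves from $0$ to $t<0$, then $y^+$ is unchanged and one coordinate of $w$ increases by $t^2$. Thus $F$ changes by $O(t^2)$. □

PROOF OF THEOREM 3. Define $\Theta$ on $\ell^2(I)$ by
$$\Theta(y)=\max\Big\{\|y\|_2^2,\ \frac{1+F(y)}8\Big\}\ \text{ on }B,\qquad\Theta(y)=\|y\|_2^2\ \text{ outside }B.$$
Being convex and bounded, $F$ is continuous on the open ball. Also $\Theta(y)=\|y\|_2^2$ whenever $\|y\|_2^2\ge7/8$. So $\Theta$ is continuous and locally convex, hence convex.

Let $E\subset H$ be the closed span of the $u_\gamma$, and identify $\sum y_\gamma u_\gamma$ with $y$. By (6), $E$ is continuously included in $\ell^2(I)$, and on $E$
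$$q_j(y)/\mu_j=\|y\|_2^2+b_j(y).$$
Here $b_j$ is a continuous diagonal quadratic form whose coefficients vanish on $I_j$ and are positive elsewhere. Put
$$S=\{y\in E:\Theta(y)=\|y\|_2^2\}.$$
This set is closed. It contains $\pm u_\gamma$ but not $0$, so it is not convex.

Fix $j\in\Lambda$ and a continuous linear form $\ell$ on $H$. The continuous convex function $\psi=\Theta+b_j-\ell$ on $E$ majorizes $q_j/\mu_j-\ell$, with equality exactly on $S$. It therefore suffices to show that exactly one minimizer of $\psi$ lies in $S$.

(EXISTENCE) The function $\psi$ is coercive, so it has a minimizer $y$. Suppose $y\notin S$. Then $\Theta=(1+F)/8$ near $y$. Let $\gamma=\sigma_j(w(y))$. Since $b_j$ does not depend on $y_\gamma$, Proposition 6(i) and minimality give $\ell(u_\gamma)=0$. Increase $y_\gamma$ until the squared $\ell^2$-norm reaches $(1+F(y))/8$. This leaves $\psi$ unchanged and ends at a point of $S$.

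(UNIQUENESS) Suppose $y\ne y'$ are minimizers in $S$. Both convex functions $b_j$ and $\Theta$ are then affine on $[y,y']$. The statement for $b_j$ means that $y$ and $y'$ agree outside $I_j$.

The function $\Theta$ agrees with the strictly convex $\|\cdot\|_2^2$ at the endpoints, so it exceeds it on the open segment. Hence $\|\cdot\|_2^2\le7/8$ and $\Theta=(1+F)/8$ on the open segment, and by continuity on the closed one.

By Proposition 6(ii), $y$ and $y'$ differ only at $\gamma=\sigma_j(w(y))$, where both are nonnegative, and $F(y)=F(y')$. The last equality gives $\|y\|_2=\|y'\|_2$. So $y_\gamma=y'_\gamma$, a contradiction. □

**Remark 2.** If all the kernels are proportional on an infinite dimensional subspace, Theorem B(a) applied in its closure gives a common nonconvex Tchebychev set. When $\dim H>\mathfrak c$, such a subspace exists: take $\kappa=\mathfrak c^+$, so that infinitely many $t(\xi)$ coincide.

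In dimension $\mathfrak c$ this route is closed. On $\ell^2([1,2])$, the kernels $q_j(x)=\sum_ss^{j-1}x_s^2$ are not simultaneously proportional on any plane. Indeed, all unit vectors of such a plane would define measures $\sum_sx_s^2\delta_s$ with the same moments, and so would have the same nonzero coordinates. But a plane contains a unit vector vanishing at any prescribed coordinate.

## 5. The case of finitely many quadratic kernels

**Theorem 4.** *On a nonzero Hilbert space $H$, the least number of quadratic kernels that force convexity is one if $H$ is finite dimensional, and two if $H$ is separable and infinite dimensional. If $H$ is nonseparable, every finite family of quadratic kernels has a common closed nonconvex Tchebychev set.*

PROOF. The first two assertions follow from Theorem A, Theorem B(a) and Theorem 2.

For the third, use the construction preceding Proposition 4 with $\kappa=\aleph_1$, and let $n=\max\Lambda$. Proposition 4 gives infinitely many nonzero vectors that are mutually orthogonal for every kernel and have the same value of $\mathbf q$. The kernels are proportional on their closed span, and Theorem B(a) applies there. □

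For a segment of kernels, unlike the families of Remark 2, proportionality is the only obstruction.

**Theorem 5.** *Let $q_0,q_1$ be quadratic kernels on a Hilbert space $H$. Some closed nonconvex set is Tchebychev for $q_0$, $q_1$ and $(q_0+q_1)/2$ if and only if $q_0$ and $q_1$ are proportional on an infinite dimensional subspace.*

PROOF. (SUFFICIENCY) Apply Theorem B(a) in the closure of that subspace.

(NECESSITY) Suppose there is no such subspace, and let $S$ be Tchebychev for the three kernels. We show that $S$ is convex. We may assume that $0\in S$, that $S$ spans a dense subspace of $H$, and, by Theorem A, that $H$ is infinite dimensional. Write $q_0=\|\cdot\|^2$ and $q_1(x)=\langle Ax,x\rangle$ with $A$ self-adjoint.

*Step 1: reduction to a compact difference.* Suppose $\lambda$ lies strictly between two points of the essential spectrum of $A$. Then $q_1-\lambda q_0$ takes both signs on every closed subspace of finite codimension, and so vanishes at a unit vector of that subspace. Recursively, we obtain infinitely many such vectors, mutually orthogonal for both kernels. Then $q_1=\lambda q_0$ on their span, which is excluded.

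Hence $A=\lambda\,\mathrm{Id}+K$, with $\lambda>0$, $K$ compact, and $Y=\ker K$ finite dimensional. Put $Q(x)=\langle Kx,x\rangle$. The functions $J_t=\|\cdot\|^2+tQ+i_S$ are adequate for $t=0$, $1/(1+\lambda)$ and $1/\lambda$. For these values, Proposition 3 gives
$$J_t^{**}(x)=\inf\{\liminf J_t(x_n):x_n\rightharpoonup x\}.$$
Since $Q$ is weakly sequentially continuous, $J_t^{**}-tQ$ is the same for all three. Write $J$ and $\varphi$ for $J_t$ and $J_t^{**}$ at the middle value. Then $\varphi\pm\varepsilon Q$ are convex for some $\varepsilon>0$.

*Step 2: each set $M\varphi(x^*)$ lies in a translate of $Y$.* Let $g$ and $G$ be as in (4), and suppose $g$ vanishes on $[y,y+v]$. Convexity of $g\pm\varepsilon Q$ gives $Q(v)=0$. So the convex function $\tilde g=g+\varepsilon Q(\cdot-y)$ also vanishes on this segment.

A convex function that is constant on a segment has the same subdifferential at all its inner points. Thus both
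$$\Sigma=\partial g(y+sv)\qquad\text{and}\qquad\partial\tilde g(y+sv)=\Sigma+2\varepsilon sKv$$
are independent of $s\in(0,1)$. As $0\in\Sigma$, it follows that $\mathbb RKv\subset\Sigma$. Therefore $\langle Kv,\cdot\rangle$ is constant on $\operatorname{dom}g\supset S$, and so $Kv=0$.

*Step 3: $M\varphi=MJ$.* Let $x\in M\varphi(x^*)$ and $MJ(x^*)=\{a\}$. Let $P$ be the orthogonal projection onto $Y^\perp$. For $0<\delta\le1$, choose a minimizer $u_\delta$ of
$$u\mapsto g(u)+\delta\langle a-x,u-x\rangle+\|P(u-x)\|.\tag{9}$$
By the sum rule, $u_\delta\in M\varphi(z^*)$ for some $z^*\in x^*-\delta(a-x)+Y^\perp$. Let $MJ(z^*)=\{a_\delta\}$. Step 2 gives $a_\delta-u_\delta\in Y$, so $a_\delta$ also minimizes (9). Comparing with $x$ and using (1), we get
$$G(a_\delta)+\delta\langle a-x,a_\delta-x\rangle+\|P(a_\delta-x)\|\le0.$$
The function $G\ge0$ grows at least quadratically. Hence, as $\delta\to0$, the points $a_\delta$ stay bounded, $G(a_\delta)\to0$ and $Pa_\delta\to Px$. Since $Y$ is finite dimensional, a subsequence converges in norm. Its limit is a zero of $G$, so it equals $a$. The inequality $\langle a-x,a_\delta-x\rangle\le0$ then gives $x=a$.

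By (1) and Proposition 1, $J=\varphi$. Hence $S=\operatorname{dom}J$ is convex. □

**Remark 3.** We do not know whether the middle kernel can be omitted in Theorem 5. Nor do we know whether Theorem 3 holds in uncountable dimensions below $\mathfrak c$. Under the continuum hypothesis there are no such dimensions, and a countable family of quadratic kernels that forces convexity exists exactly on the separable Hilbert spaces.
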